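\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{define}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sinc}{sinc}

\title{Locally Private Causal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal inference asks which of several random variables drive the others. Additive noise models (ANMs) answer this question from observational data, and a trusted curator can release the answer with differential privacy. Often, however, nobody is trusted with the records. We study ANM inference under $\epsilon$-local differential privacy, and determine how the sample size depends on the number $r$ of rounds of questions. For linear non-Gaussian models on $d$ variables with polynomially bounded parameters, finding the causal order takes $\epsilon^{-2}\exp(\Theta(\frac{d\log r}{r}))$ reports when $2\le r\le d/20$. Polynomially many reports suffice if and only if $r=\Omega(d)$. The lower bound holds already for orienting a single edge, and it extends to statistical query algorithms and to noisy secure aggregation. In these settings causal discovery is therefore inherently sequential. For two variables with a smooth parametric mechanism, noise level $\sigma$ and margin $\gamma\ge\sqrt\sigma$, we find the worst-case sample size up to a constant factor. It is $\epsilon^{-2}(\gamma^{-2}+r(\sigma\gamma^2)^{-1/r})$ for $r\le\log(1/\sigma)$, and further rounds do not help.
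\end{abstract}

\section{Introduction}

Knowing that one variable causes another tells us what an intervention will do. When experiments are impossible, the additive noise model (ANM) can recover this knowledge from observations alone \cite{hoyer,lingam}. The standard algorithms work in stages. With two variables, one fits a regression and then tests its residuals for independence \cite{mooij}. With many variables, one finds a single source or sink, removes it, and repeats \cite{direct,peters}.

The records needed for such an analysis are often medical or financial. Kusner, Sun, Sridharan and Weinberger \cite{kusner} showed that the outcome of ANM inference can be released with differential privacy \cite{dmns}. Their method needs a curator who sees every raw record. It runs the two stages on separate training and test sets, and they list the analysis without this split as future work.

Local differential privacy \cite{warner,klnrs} removes the curator: each individual randomizes her answer before sending it. Stages now have a price. Each one is a new wave of a survey, which cannot be designed until the previous wave is back. One would like to collect the data once, or in a few waves. The form of the known algorithms does not rule this out. All partial correlations can be estimated in one round, and the direction of an edge is only one more bit.

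In this paper we show that a few waves are not enough, and we find the trade-off between rounds and samples. With $d$ variables, any protocol with $o(d)$ rounds needs superpolynomially many reports to orient even one edge, while $d+1$ rounds recover the whole order from polynomially many (Theorem~\ref{thm:order}). With two variables, merging training and testing into one round squares the dependence on the noise level, and each further round lowers the exponent (Theorem~\ref{thm:dir}). Table~\ref{tab} summarizes the bounds. To our knowledge they are the first sample complexity bounds for ANM inference in the local model.

\begin{table}[h]
\centering
\caption{Sample sizes for constant privacy level $\epsilon$ and constant margin $\gamma$.}
\label{tab}
\begin{tabular}{l|cc}
\hline
 & Order of $d$ variables & Direction at noise level $\sigma$\\ \hline
Local, one round & $e^{\Omega(d)}$ & $\Theta(1/\sigma)$\\
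Local, two rounds & $e^{\Theta(d)}$ & $\Theta(1/\sqrt\sigma)$\\
Local, $r$ rounds & $e^{\Theta(d\log (r)/r)}$, \ $2\le r\le d/20$ & $\Theta(r\sigma^{-1/r})$, \ $r\le\log(1/\sigma)$\\
Local, unlimited rounds & $\mathrm{poly}(d)$ & $\Theta(\log(1/\sigma))$\\
Trusted curator & $\mathrm{poly}(d)$ & $O(1)$\\ \hline
\end{tabular}
\end{table}

\section{Related Work}

Conditional independence tests identify a causal graph only up to Markov equivalence. Shimizu et al.\ \cite{lingam} and Hoyer et al.\ \cite{hoyer} showed that non-Gaussian noise or a non-linear mechanism can orient the remaining edges. After \cite{kusner}, private causal discovery was developed mainly for a trusted curator, through private conditional independence tests \cite{wang,kalemaj}. Binkyt\.e et al.\ \cite{binkyte} study the local model experimentally, by running standard algorithms on records that are perturbed once. A recent survey \cite{guo} lists the fundamental limits of private structure learning in federated settings as an open problem.

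The value of interaction in the local model was first shown for a variant of parity learning \cite{klnrs}. Dagan and Feldman \cite{dagan} separate one round from many rounds exponentially for large-margin classification, and polynomial separations are known for several estimation problems \cite{butucea,acharya}. Joseph, Mao and Roth \cite{joseph} separate $r$ rounds from $r+1$ for pointer chasing. None of these results concerns causal models, in which the independence of the noise variables severely restricts how a hard instance can be built.

We use several known ideas. Hiding a non-Gaussian direction in a Gaussian is a standard route to statistical query lower bounds \cite{dks}, and revealing a hidden structure one layer per round goes back to Nemirovski \cite{nemirovski}. Here we must hide $d$ directions at once, and they must be the regression residuals of one fixed covariance matrix. Our protocols build on DirectLiNGAM \cite{direct}, contraction in Fourier metrics \cite{gabetta}, random Fourier features \cite{rahimi} and noisy search with backtracking \cite{feige}. The two-variable lower bound uses the classical fact that the Radon transform gains half a derivative \cite{natterer}.

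\section{Background}

We assume that there are no hidden confounders and no cycles. Throughout, $0<\epsilon\le1$, and $c,C$ are positive constants that may change from line to line. We write $P\phi$ for the mean of $\phi$ under $P$, and $\varphi_A$ for the characteristic function of $A$.

\subsection{Dependence Score}

We use the square root of the Hilbert--Schmidt Independence Criterion (HSIC) \cite{gretton} with a Mat\'ern kernel. Let $\nu$ be the law with density proportional to $(1+u^2)^{-6}$. The score is
\begin{equation}\label{eq:hsic}
s(A,B):=\Big(\iint|\varphi_{A,B}(u,v)-\varphi_A(u)\varphi_B(v)|^2\,\nu(du)\,\nu(dv)\Big)^{1/2}.
\end{equation}
It vanishes exactly when $A$ and $B$ are independent. Fourier inversion and Cauchy--Schwarz give, with Sobolev norms on the right,
\begin{equation}\label{eq:cov}
|\Cov(\phi(A),\psi(B))|\le C\|\phi\|_{H^6}\|\psi\|_{H^6}\,s(A,B).
\end{equation}

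\subsection{Additive Noise Models}

\textbf{Many variables.} A linear ANM on a directed acyclic graph has the form $X_j=\sum_{i\in\mathrm{pa}(j)}b_{ji}X_i+N_j$, with independent noise variables $N_1,\dots,N_d$. Solving the equations gives $X=TN$, where $T_{ji}$ is the total effect of $i$ on $j$. A \emph{causal order} lists every variable after its parents.

\begin{define}\label{def:reg}
A linear ANM is \textbf{$M$-regular}, for $M\ge2$, if
\begin{enumerate}
\item the eigenvalues of $\Cov(X)$ lie in $[1/M,M]$, and $\E X_j^4\le M$ for all $j$;
\item $|T_{ji}|\ge1/M$ whenever $i$ is an ancestor of $j$;
\item each $N_j$ is at Kolmogorov distance at least $1/M$ from the Gaussian with the same mean and variance.
\end{enumerate}
\end{define}

The first two conditions allow a variable at most $M^4$ ancestors. For dense graphs the natural regime is therefore $M=\mathrm{poly}(d)$.

\textbf{Two variables.} As in \cite{kusner}, records lie in $[-1,1]^2$. Mechanisms are $C^2$ functions on $[-2,2]$, with norm $\|f\|=\max_{k\le2}\sup|f^{(k)}|$. Fix $L\ge1$ and two classes of functions of norm at most $L$: a class $\Fc$ for $X\to Y$ and a class $\Gc$ for $Y\to X$.

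\begin{define}\label{def:inst}
A law is an \textbf{instance of $X\to Y$} with noise level $\sigma$ and margin $\gamma$ if
\begin{enumerate}
\item $Y=f(X)+N$, where $f\in\Fc$, $|N|\le\sigma$ and $N$ is independent of $X$;
\item $\|f_1-f_2\|\le L\,\E|f_1(X)-f_2(X)|$ for all $f_1,f_2\in\Fc$;
\item for every $g\in\Gc$, the residual $R=(X-g(Y))/\sigma$ satisfies $s(Y,R)+\Pr(|R|>2)\ge\gamma$.
\end{enumerate}
Instances of $Y\to X$ are defined by exchanging $(X,\Fc)$ and $(Y,\Gc)$.
\end{define}

The second condition says that the regression is well conditioned. It holds, for example, for polynomials of bounded degree when the cause has a density bounded below on an interval. The third says that every backward fit is either poor or leaves dependent residuals.

\subsection{Local Differential Privacy}

\begin{define}
Individuals hold i.i.d.\ records. In round $t=1,\dots,r$ of a \textbf{protocol}, the analyst uses public randomness and the transcript of earlier rounds to choose $n_t$ distinct individuals and a question for each. Each returns a random report whose law depends on her record and on this public information. The numbers $n_t$ are fixed in advance, and $n=\sum_tn_t$ is the \textbf{size}. The protocol is \textbf{$\epsilon$-locally private} if, for every individual and every partial transcript, changing her record changes the product of the probabilities of her reports by a factor of at most $e^\epsilon$.
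\end{define}

All protocols below are $\epsilon$-locally private. A protocol \emph{solves} a task if it succeeds with probability at least $3/4$ on every instance. Our lower bounds allow an individual to answer in several rounds, so that the number of people lies between $n/r$ and $n$. We write reports as discrete; for continuous reports, replace probabilities by densities.

Our upper bounds ask each person for one bit, by \emph{randomized response}. Given a function $|\phi|\le1$, a person with record $z$ sends a sign with mean $\tanh(\epsilon/2)\phi(z)$. This is $\epsilon$-locally private. By Hoeffding's inequality, $C\log(2/\beta)/(\tau\epsilon)^2$ such reports estimate $P\phi$ to within $\tau$ with probability $1-\beta$.

For a \emph{random} pair of laws $(P,P')$, define
\[
\Lambda(P,P'):=\sup_{|\phi|\le1}\E(P\phi-P'\phi)^2 .
\]
The function $\phi$ is chosen before the pair is drawn. The next lemma is a version of the contraction bound of Duchi, Jordan and Wainwright \cite{djw}.

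\begin{lem}\label{lem:contract}
Fix the public randomness and the transcript of earlier rounds. Let $\Kc_P$ be the conditional law of $m$ reports of the next round when the records have law $P$. For every random pair $(P,P')$,
\[
\E\KL(\Kc_P\|\Kc_{P'})\le Cm\epsilon^2\Lambda(P,P'),\qquad
\E\TV(\Kc_P,\Kc_{P'})\le C\sqrt{m\epsilon^2\Lambda(P,P')}.
\]
\end{lem}

\begin{proof}
The probability of the transcript factorizes over individuals, so the records remain independent given the transcript. It suffices to treat one report. Fix a record $z_0$. Let $w(z)$ be the probability of this person's earlier reports under record $z$, divided by that under $z_0$. Let $q(o|z)$ be the law of her next report, and put $w_o(z)=w(z)q(o|z)/q(o|z_0)$. Then
\begin{equation}\label{eq:kernel}
\Kc_P(o)=q(o|z_0)\,Pw_o/Pw .
\end{equation}
Both $w$ and $w_o$ take values in $[e^{-\epsilon},e^\epsilon]$. Bounding KL by the $\chi^2$ divergence gives
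\[
\KL(\Kc_P\|\Kc_{P'})\le C\sum_oq(o|z_0)\big[(Pw_o-P'w_o)^2+(Pw-P'w)^2\big].
\]
Now apply the definition of $\Lambda$ to $(w_o-1)/(2\epsilon)$ and $(w-1)/(2\epsilon)$. The second bound follows from Pinsker's inequality.
\end{proof}

\section{Causal Order}

We begin with our main result.

\begin{thm}\label{thm:order}
Consider $M$-regular linear ANMs on $d$ variables.
\begin{enumerate}
\item For every $r\ge2$, an $r$-round protocol of size $(dM)^C(er)^{\lceil d/(r-1)\rceil}/\epsilon^2$ finds a causal order.
\item Let $d$ be sufficiently large, $M\ge d^{21}$ and $1\le r\le d/20$. Every $r$-round protocol that finds a causal order has size at least
\[
c\,(18r)^{\lfloor d/(20r)\rfloor}/\epsilon^2 .
\]
This holds even if $X_1$ and $X_2$ are known to be adjacent and only the direction of their edge is required.
\end{enumerate}
\end{thm}

Take $M=d^a$ with $a\ge21$ fixed. For $2\le r\le d/20$ we have $\log d=O(d\log(r)/r)$, so the optimal size is $\epsilon^{-2}\exp(\Theta(d\log(r)/r))$. The two bounds also show that the size can be $\mathrm{poly}(d)/\epsilon^2$ if and only if $r=\Omega(d)$. A trusted curator faces no such trade-off, since she can run the $(d+1)$-round protocol on records collected once.

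\subsection{Protocol}

We first need a version of the Darmois--Skitovich theorem for two variables with only polynomial losses. Its proof is in Appendix~\ref{app:ds}.

\begin{lem}\label{lem:ds}
Let $H\ge2$. Let $U,V$ be independent, with mean $0$, variance $1$ and fourth moments at most $H$. Suppose that $U$ is at Kolmogorov distance at least $1/H$ from $\mathcal N(0,1)$. If $a^2+b^2=1$ and $|a|,|b|\ge1/H$, then $s(aU+bV,\,bU-aV)\ge H^{-C}$.
\end{lem}

Let $R_{j|S}$ be the least-squares residual of $X_j$ on $(X_i)_{i\in S}$ and a constant, scaled to variance one. Define
\[
s_{j|S}:=\max_{l\notin S\cup\{j\}}s(R_{j|S},R_{l|S\cup\{j\}}),
\]
where an empty maximum is zero. Call $S$ \emph{ancestral} if it contains the parents of all its members.

\begin{algorithm}[H]
\caption{Locally Private Causal Order}
\begin{algorithmic}[1]
\STATE \textbf{Round 1:} estimate the first and second moments of $X$.
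\STATE Set $S:=\emptyset$ and $k:=\lceil d/(r-1)\rceil$.
\FOR{rounds $2,\dots,r$}
\STATE Estimate $s_{j|S'}^2$ for all $S'\supseteq S$ with $|S'\setminus S|<k$ and all $j\notin S'$.
\STATE Repeat $k$ times, or until $|S|=d$: append to $S$ the $j\notin S$ with the smallest estimate of $s_{j|S}^2$.
\ENDFOR
\STATE \textbf{Return:} the order in which the variables were appended.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:order}, part 1]
Let $S$ be ancestral. Then $(X_i)_{i\in S}$ and $(N_i)_{i\in S}$ have the same span, so $R_{j|S}$ is the standardization of $\sum_{i\notin S}T_{ji}N_i$.

If $\mathrm{pa}(j)\subseteq S$, then $R_{j|S}$ is a function of $N_j$, and no $R_{l|S\cup\{j\}}$ involves $N_j$. Thus $s_{j|S}=0$. Otherwise $j$ has an ancestor $l\notin S$ with $\mathrm{pa}(l)\subseteq S$. Put $U=R_{l|S}$, which is the standardized $N_l$. Then $R_{j|S}=aU+bV$ with $V$ standardized and independent of $U$, and $R_{l|S\cup\{j\}}=\pm(bU-aV)$. Noise variances and residual variances are Schur complements of $\Cov(X)$, so they lie in $[1/M,M]$. Since $|T_{jl}|\ge1/M$ and $T_{jj}=1$, we get $|a|,|b|\ge M^{-2}$. Every standardized linear form in $X$ has fourth moment at most $(dM)^C$. Lemma~\ref{lem:ds} therefore gives $s_{j|S}\ge g$ for some $g=(dM)^{-C}$.

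It follows that if all estimates are within $g^2/3$ of the truth, then $S$ remains ancestral and the output is a causal order.

Clipping $X_i$ or $X_iX_j$ at level $M/\tau$ changes its mean by at most $\tau$. So round 1 estimates all moments to any accuracy $\tau=(dM)^{-O(1)}$ from $(dM)^{O(1)}/\epsilon^2$ reports. The residuals are computed by inverting matrices with eigenvalues at least $1/M$. Hence the plug-in residuals satisfy $\E|\hat R_{j|S}-R_{j|S}|\le(dM)^C\tau$ for all $(j,S)$ at once.

For standardized variables, the integrand in eq.~\eqref{eq:hsic} is bounded and Lipschitz, and $\nu$ has polynomial tails. It is thus enough to estimate the characteristic functions on a grid of $(dM)^C$ points to accuracy $(dM)^{-C}$. For small enough $\tau$, randomized response applied to sines and cosines of the plug-in residuals does this. It uses $(dM)^C/\epsilon^2$ reports per score, with failure probability $2^{-d}/(10d)$ per score. There are at most $d2^d$ scores in total, and each round considers at most $(ed/k)^k\le(er)^k$ sets $S'$. No more than $d+1$ rounds are used.
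\end{proof}

\subsection{Lower Bound}

A Gaussian law is a linear ANM in every order. We tilt one fixed Gaussian by small ripples along the residuals of a secret order $\pi$. To detect the ripple of variable $j$, a question must in effect guess the set of predecessors of $j$. This is feasible only near the two ends of the part of the order that is still unknown.

The main difficulty is that products of ripples also appear in the density, and their frequencies could cancel and reveal local information about $\pi$. A generic covariance matrix prevents this. For $\beta\in\{-1,0,1\}^d$, write $|\beta|$ for the size of its support.

\begin{lem}\label{lem:matrix}
For $d\ge5$ there is a symmetric matrix $\Gamma$, with zero diagonal and other entries in $\{1,\dots,d^6\}$, that has the following property. Define $V_\pi(\beta)\in\mathbb Z^d$ by
\[
V_\pi(\beta)_i=\sum_{j\text{ after }i\text{ in }\pi}\Gamma_{ij}\beta_j .
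\]
If $V_\pi(\beta)=V_{\pi'}(\beta)$ and $\beta_j\ne0$, then the sets of predecessors of $j$ in $\pi$ and in $\pi'$ differ in fewer than $2|\beta|$ elements.
\end{lem}

\begin{proof}
Draw the entries above the diagonal independently and uniformly. Fix $\beta$ with $|\beta|=t\ge1$, and two orderings of its support. Call an index $i$ outside the support \emph{ambiguous} if $\sum_{j\in S_1}\Gamma_{ij}\beta_j=\sum_{j\in S_2}\Gamma_{ij}\beta_j$ for a final segment $S_1$ of the first ordering and a final segment $S_2\ne S_1$ of the second. Segments may be empty. This has probability at most $(t+1)^2d^{-6}\le d^{-4}$, independently over $i$.

There are at most $(2d^2)^t$ choices of $\beta$ and the two orderings, and at most $d^t$ sets of $t$ indices. Since $\sum_{t\ge1}(2/d)^t<1$, for some $\Gamma$ every choice has fewer than $|\beta|$ ambiguous indices.

Now suppose that $i$ lies outside the support and precedes $j$ in exactly one of $\pi,\pi'$. The sets of support elements that follow $i$ then differ. So $V_\pi(\beta)_i=V_{\pi'}(\beta)_i$ makes $i$ ambiguous.
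\end{proof}

\textbf{The hard instances.} Let
\[
\eta=d^{-16},\qquad\omega=d^{17},\qquad\alpha=d^{-3},\qquad\Sigma=I+\eta\Gamma,\qquad G=\mathcal N(0,\Sigma).
\]
If $j$ has predecessor set $S$ in $\pi$, let $u_{\pi,j}=e_j-\Sigma_{SS}^{-1}\Sigma_{Sj}$, where the second vector is padded with zeros. The operator norm of $\eta\Gamma$ is at most $d^{-9}$, so
\begin{equation}\label{eq:first}
\|\Sigma_{SS}^{-1}\Sigma_{Sj}-\eta\Gamma_{Sj}\|_2\le2d^{-18}=2\eta/d^2 .
\end{equation}
Under $G$ the variables $N_j=\langle u_{\pi,j},X\rangle$ are independent centered Gaussians with variances $v_j\in[1/2,2]$. Define $P_\pi$ by
\begin{equation}\label{eq:ripple}
\frac{dP_\pi}{dG}(x)=\prod_{j=1}^d\big(1+\alpha\sin(\omega\langle u_{\pi,j},x\rangle)\big).
\end{equation}
Under $P_\pi$ the $N_j$ are still independent, and each Gaussian density is multiplied by $1+\alpha\sin\omega z$. Thus $P_\pi$ is a linear ANM with order $\pi$.

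We check that it is $d^{21}$-regular for large $d$. By eq.~\eqref{eq:first}, every predecessor is a parent with weight at least $\eta/2$. All weights are positive, so total effects are also at least $\eta/2$. The tilt preserves $\E N_j^2$ and gives $\E N_j=\alpha\omega v_je^{-\omega^2v_j/2}\le e^{-d}$, so $\Sigma/2\preceq\Cov(X)\preceq\Sigma$. The density in eq.~\eqref{eq:ripple} is at most $2$, which bounds the fourth moments. Finally, the tilt adds mass at least $c\alpha/\omega=cd^{-20}$ to $[0,1/\omega]$, whereas matching the mean and variance moves the Gaussian by only $O(e^{-d})$.

The next lemma says that a fixed question learns almost nothing about the middle of the order.

\begin{lem}\label{lem:middle}
Let $I$ be a block of $m>2k$ consecutive positions, and let $J$ be $I$ with $k$ positions removed from each end. Fix the variables in all positions outside $I$, and let $\pi$ be uniform subject to this. Let $\bar P_\pi$ be the average of $P_{\pi'}$ over the orders $\pi'$ that agree with $\pi$ outside $J$. Then $\Lambda(P_\pi,\bar P_\pi)\le C/\binom mk$.
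\end{lem}

\begin{proof}
Fix $|\phi|\le1$ and put $\hat\phi(\xi)=\E_G[\phi(X)e^{\mathrm i\langle\xi,X\rangle}]$. Expanding eq.~\eqref{eq:ripple} gives
\[
P_\pi\phi=\sum_\beta a_\beta\,\hat\phi(\xi_\pi(\beta)),\qquad\xi_\pi(\beta)=\omega\sum_j\beta_ju_{\pi,j},\qquad|a_\beta|=(\alpha/2)^{|\beta|},
\]
where $a_\beta$ does not depend on $\pi$.

Let $E_\beta$ be the event that some variable in the support of $\beta$ has its position in $J$. This event is determined by $\pi$ outside $J$. When it fails, $\xi_\pi(\beta)$ is also determined by $\pi$ outside $J$, because $u_{\pi,j}$ depends only on the \emph{set} of predecessors of $j$. Since $\bar P_\pi\phi$ is the conditional mean of $P_\pi\phi$ given $\pi$ outside $J$, Minkowski's inequality yields
\begin{equation}\label{eq:mink}
\big(\E(P_\pi\phi-\bar P_\pi\phi)^2\big)^{1/2}\le\sum_{\beta\ne0}(\alpha/2)^{|\beta|}H_\beta^{1/2},\qquad H_\beta=\E\big[1_{E_\beta}|\hat\phi(\xi_\pi(\beta))|^2\big].
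\end{equation}

Fix $\beta$, write $\xi_\pi=\xi_\pi(\beta)$, and let $h(\pi)=1_{E_\beta}\overline{\hat\phi(\xi_\pi)}$. Then $H_\beta=\E_G[\phi(X)\,\E_\pi h(\pi)e^{\mathrm i\langle\xi_\pi,X\rangle}]$. Let $\pi'$ be an independent copy of $\pi$. By Cauchy--Schwarz, $\Sigma\succeq I/2$ and $2|h(\pi)h(\pi')|\le|h(\pi)|^2+|h(\pi')|^2$,
\begin{equation}\label{eq:schur}
H_\beta^2\le\E\big[|h(\pi)h(\pi')|\,e^{-\|\xi_\pi-\xi_{\pi'}\|_2^2/4}\big]\le H_\beta\max_{\pi\in E_\beta}\E_{\pi'}e^{-\|\xi_\pi-\xi_{\pi'}\|_2^2/4}.
\end{equation}
By eq.~\eqref{eq:first}, $\xi_\pi/\omega$ is within $2\eta/d$ of $\beta-\eta V_\pi(\beta)$. So if $V_\pi(\beta)\ne V_{\pi'}(\beta)$, then $\|\xi_\pi-\xi_{\pi'}\|_2\ge\omega\eta/2=d/2$. In that case the exponential is at most $2^{-d}\le1/\binom mk$.

It remains to bound the probability that $V_{\pi'}(\beta)=V_\pi(\beta)$ for a fixed $\pi\in E_\beta$. Choose $j$ in the support of $\beta$ whose position is in $J$. Among the $m$ free variables it has $q\in[k,m-1-k]$ predecessors. By Lemma~\ref{lem:matrix}, its predecessor set in $\pi'$ must be one of at most $(d+1)^{2|\beta|}$ sets. Each feasible such set contains $q'$ free variables, where $|q'-q|\le2|\beta|$, and has probability
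\[
\frac1{m\binom{m-1}{q'}}\le\frac{d^{2|\beta|}}{m\binom{m-1}{q}}\le\frac{d^{2|\beta|}}{\binom mk}.
\]
Eq.~\eqref{eq:schur} now gives $H_\beta\le2(d+1)^{4|\beta|}/\binom mk$. The sum in eq.~\eqref{eq:mink} is at most $(1+\alpha(d+1)^2)^d\,(2/\binom mk)^{1/2}$, and the first factor is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}, part 2]
Let $\pi$ be uniform, and fix the public randomness so that the success probability is at least $3/4$. Put $k=\lfloor d/(20r)\rfloor$. Let $\mathcal E_t$ be the list of variables in the first $tk$ and last $tk$ positions, and let $\bar P_t=\E[P_\pi\,|\,\mathcal E_t]$.

In the \emph{real} experiment, round $t$ is drawn from $\Kc_{P_\pi}$. In the \emph{ideal} experiment it is drawn from $\Kc_{\bar P_t}$. In the ideal experiment, the first $t$ rounds are independent of $\pi$ given $\mathcal E_t$. So before round $t$, given $\mathcal E_{t-1}$ and the transcript, the order is uniform on a middle block of $m\ge0.9d$ positions. Note that $\binom mk\ge(m/k)^k\ge(18r)^k$. The chain rule and Lemmas~\ref{lem:contract} and~\ref{lem:middle} give
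\[
\KL(\text{ideal}\,\|\,\text{real})=\sum_{t=1}^r\E_{\text{ideal}}\KL(\Kc_{\bar P_t}\|\Kc_{P_\pi})\le Cn\epsilon^2(18r)^{-k}.
\]
Variable $1$ or $2$ appears in $\mathcal E_r$ with probability at most $1/5$. Otherwise their relative order is a fair coin given the ideal transcript. Hence the ideal success probability is at most $3/5$. The two experiments are then at total variation distance at least $3/20$, and Pinsker's inequality finishes the proof.
\end{proof}

\subsection{Other Forms of Access}

The obstruction is not specific to local randomization.

\begin{cor}
In the setting of Theorem~\ref{thm:order}, part 2, let $B=(18r)^{\lfloor d/(20r)\rfloor}$.
\begin{enumerate}
\item Suppose a non-private algorithm asks for the means of $q$ functions $|\phi|\le1$ in $r$ batches, receives arbitrary answers within tolerance $\tau$, and orients the edge with probability $4/5$. Then $q\log(2q)/\tau^2\ge cB$.
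\item Suppose each of $r$ rounds uses a fresh cohort and reveals a sum $\sum_i\Phi_i(Z_i)$ of vector-valued functions of the records, through the $\epsilon$-private Laplace mechanism. Then orienting the edge requires $c\sqrt B/\epsilon$ individuals.
\end{enumerate}
\end{cor}

\begin{proof}
For the first claim, answer the queries by randomized response with $\epsilon=1$. For the second, change the law of one record at a time and reveal all other records of the cohort. What remains is $\Phi_i(Z_i)$ plus noise, which is a single $\epsilon$-private report. By Lemmas~\ref{lem:contract} and~\ref{lem:middle}, a cohort of size $m$ contributes at most $Cm\epsilon/\sqrt B$ in expected total variation. Now couple the real and ideal experiments round by round.
\end{proof}

\section{Causal Direction}

We now return to the setting of \cite{kusner}, with two variables and a non-linear mechanism. Here the number of rounds matters even for quadratic mechanisms and uniform noise.

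\begin{thm}\label{thm:dir}
Let $0<\sigma\le\gamma^2\le1/4$ and $r\ge1$. Put $\bar r=\min\{r,\lceil\log(1/\sigma)\rceil\}$ and
\[
n_*=\frac1{\epsilon^2}\bigg(\frac1{\gamma^2}+\bar r\Big(\frac1{\sigma\gamma^2}\Big)^{1/\bar r}\bigg).
\]
\begin{enumerate}
\item For all classes $\Fc,\Gc$, an $r$-round protocol of size $Cn_*$ distinguishes instances of $X\to Y$ from instances of $Y\to X$. Here $C$ depends only on $L$.
\item Let $\Fc$ be the quadratics whose coefficients are within $1/100$ of those of the identity, and let $\Gc$ be their increasing inverses. There are absolute constants $L,\gamma_0,c$ such that, for $\gamma\le\gamma_0$, every $r$-round protocol for this task has size at least $cn_*$.
\end{enumerate}
\end{thm}

The train/test split corresponds to $r=2$. For constant $\gamma$ and $\epsilon$ it costs $1/\sqrt\sigma$, against $1/\sigma$ for a single round. Note also that cleaner data are harder to use in the local model. The evidence for the direction lies in a band of width $\sigma$, and the analyst has to find this band without seeing a single point.

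Below we write $W=1/(\sigma\gamma^2)$, so that $1/\sigma\le W\le1/\sigma^2$.

\subsection{Protocol}

Constants in this subsection and in Appendix~\ref{app:prot} depend on $L$. The protocol tries to fit and verify a model $X\to Y$, and answers $Y\to X$ if this fails. When the direction is $X\to Y$, we write $f^*$ for the mechanism and $e(f)=\|f-f^*\|$.

The basic tool is a report that can be used afterwards to examine the residuals of any curve near a reference curve. Its variance grows only linearly with the width of the search.

\begin{lem}\label{lem:sketch}
Let $f_0\in\Fc$, $h>0$ and $K\ge1$. There is a one-bit report, depending only on $(f_0,h,K)$, with the following property. Let $\|f-f_0\|\le Kh$, and let $\psi$ be smooth with compact support in $(-2,2)\times\mathbb R$. Then the report yields an unbiased estimate of $\E\,\psi(X,(Y-f(X))/h)$ with second moment at most
\[
CK\epsilon^{-2}\textstyle\sum_{i\le1,\,j\le2}\|\partial_x^i\partial_z^j\psi\|_{L^2}^2 .
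\]
\end{lem}

\begin{proof}
Draw a public uniform phase $\vartheta$, and public frequencies $(u,v)$ with density $\rho(u,v)=[\pi^2K(1+u^2/K^2)(1+v^2)]^{-1}$. Put $Z=(Y-f_0(X))/h$. The report $B$ is the randomized response to $\cos(uX+vZ-\vartheta)$.

Let $\Delta=(f-f_0)/h$, and write $F(x,z)=\psi(x,z-\Delta(x))=\iint\hat F(u,v)e^{\mathrm i(ux+vz)}\,du\,dv$. The mean of $2e^{\mathrm i\vartheta}\cos(t-\vartheta)$ is $e^{\mathrm it}$. Hence $2Be^{\mathrm i\vartheta}\hat F(u,v)/(\rho(u,v)\tanh(\epsilon/2))$ has mean $\E F(X,Z)$. By Plancherel, its second moment is at most
\[
CK\epsilon^{-2}\big(\|F\|_{L^2}^2+\|\partial_zF\|_{L^2}^2+K^{-2}\|\partial_xF\|_{L^2}^2+K^{-2}\|\partial_x\partial_zF\|_{L^2}^2\big).
\]
The claim follows from the chain rule and $|\Delta'|\le K$.
\end{proof}

We use this report for both training and testing. The next two lemmas are proved in Appendix~\ref{app:prot}.

\begin{lem}[Training round]\label{lem:train}
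Let $K\ge2$ be a power of two. There is a round of size $CK/\epsilon^2$ that updates a state $(f,\delta)\in\Fc\times[\sigma,\infty)$. On every instance of $X\to Y$, the potential $\Psi=\delta+e(f)^2/\delta$ satisfies $\E\Psi_{\mathrm{new}}\le C_1(\sigma+\Psi/K)$.
\end{lem}

\begin{lem}[Test round]\label{lem:test}
Given $f\in\Fc$ and $\delta\ge\sigma$, there is a round of size $C\delta/(\sigma\gamma^2\epsilon^2)$ with the following guarantees, each holding with probability at least $0.98$. It rejects any instance of $Y\to X$, and it accepts any instance of $X\to Y$ with $e(f)\le\delta$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:dir}, part 1]
We may take $r=\bar r$ and $C_1\ge1$. Let $K$ be the least power of two above $2C_1W^{1/r}$. Start with any $f\in\Fc$ and $\delta=1$, and run $r-1$ training rounds. Afterwards $\E\Psi\le C(\sigma+W^{-(r-1)/r})$. Since $e(f)\le\Psi$, Markov's inequality shows that with probability $0.99$,
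\[
e(f)\le\delta_*:=C\sigma(1+\gamma^2W^{1/r}).
\]
Run the test round with $\delta_*$. The total size is $C(rW^{1/r}+\gamma^{-2})/\epsilon^2$.
\end{proof}

For comparison, a trusted curator pays nothing for small $\sigma$. With probability $0.99$, a raw sample of constant size estimates $\E|h(X)|$ to within $1/(2L)$ for all $\|h\|\le1$. Any $f\in\Fc$ that fits this sample to within $\sigma$ then has $e(f)\le4L\sigma$. So Lemma~\ref{lem:test} with $\epsilon=1$ gives a non-private test on $C/\gamma^2$ records. Running it on a random one of $C/\epsilon$ disjoint blocks, and flipping the answer with probability $0.1$, is $\epsilon$-differentially private.

\subsection{Lower Bound}

Let $p(x)=x+\lambda x^2$, where $\lambda=C_0\gamma\le1/200$. For $\theta=(a,b)$ in the square $[0,2^{-7}]\times[1,1+2^{-7}]$, let $f_\theta=a+bp$. Let $U$ be uniform on $[-1/2,1/2]$, and let $\zeta$ be independent of $U$ and uniform on $[-1,1]$. We compare
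\[
P_\theta=\text{law of }(U,\ f_\theta(U)+\sigma\zeta)\qquad\text{and}\qquad P'_\theta=\text{law of }(U-\sigma\zeta/b,\ f_\theta(U)).
\]
Both laws follow the same curve, and they differ in which coordinate carries the noise. The next two lemmas are proved in Appendix~\ref{app:low}.

\begin{lem}\label{lem:inst}
For suitable absolute constants $L,C_0,\gamma_0$, every $P_\theta$ is an instance of $X\to Y$ and every $P'_\theta$ is an instance of $Y\to X$.
\end{lem}

\begin{lem}\label{lem:radon}
We have $\TV(P_\theta,P'_\theta)\le C\gamma$. Let $\theta$ be uniform on a dyadic subsquare of side $\delta$, and let $P_\theta^\eta$ be the average of $P_{\theta'}$ over the dyadic square of side $\eta\le\delta$ that contains $\theta$. Then
\[
\Lambda(P_\theta,P'_\theta)\le C\gamma^2\sigma/\delta,\qquad\Lambda(P_\theta,P^\eta_\theta)\le C\eta/\delta .
\]
\end{lem}

Thus a round of size $m$ typically narrows down $\theta$ by a factor of about $m\epsilon^2$. A lucky round can do better, and its gain carries over to later rounds. To obtain the sharp factor $r$ we account for these gains at all scales.

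\begin{proof}[Proof of Theorem~\ref{thm:dir}, part 2]
Let $\theta$ be uniform on the whole square. For some value of the public randomness, the transcripts under $P_\theta$ and $P'_\theta$ have expected total variation distance at least $1/2$. Fix this value.

\emph{Step 1: a bound for $r$ rounds.} Fix a partial transcript, followed by $k$ rounds of sizes $m_1,\dots,m_k$. Let $D(\theta)$ be the total variation distance between the conditional laws of these rounds under $P_\theta$ and $P'_\theta$. We claim that for $\theta$ uniform on any dyadic subsquare of side $\delta$,
\begin{equation}\label{eq:ind}
\E D(\theta)\le C_2^k\Big(\frac{\gamma^2\sigma}\delta\prod_{t=1}^k(1+m_t\epsilon^2)\Big)^{1/4}.
\end{equation}
This is trivial for $k=0$. For $k\ge1$, let $D_o$ be the same quantity after the next round has returned $o$. Then
\[
D(\theta)\le\TV(\Kc_{P_\theta},\Kc_{P'_\theta})+\sum_o\Kc_{P_\theta}(o)D_o(\theta).
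\]
By Lemmas~\ref{lem:contract} and~\ref{lem:radon} and $\min\{1,x^{1/2}\}\le x^{1/4}$, the first term has mean at most $C(m_1\epsilon^2\gamma^2\sigma/\delta)^{1/4}$.

For the second term, let $K$ be the least power of two that is at least $1+m_1\epsilon^2$. For $j\ge0$ put $\eta_j=\delta/(2^jK)$ and $\Kc^j=\Kc_{P_\theta^{\eta_j}}$. The same lemmas give $\E\TV(\Kc^j,\Kc_{P_\theta})\le C2^{-j/2}$. So $\Kc^j\to\Kc_{P_\theta}$ almost surely, and
\[
\Kc_{P_\theta}\le\Kc^0+\sum_{j\ge1}|\Kc^j-\Kc^{j-1}| .
\]
The $j$th measure on the right has expected mass at most $C2^{-j/2}$. As a function of $\theta$ it is constant on dyadic squares of side $\eta_j$. We may therefore apply the induction hypothesis to $D_o$ on each of these squares. The second term has mean at most
\[
\sum_{j\ge0}C2^{-j/2}\,C_2^{k-1}\Big(2^jK\,\frac{\gamma^2\sigma}\delta\prod_{t=2}^k(1+m_t\epsilon^2)\Big)^{1/4}.
\]
The series converges, which proves eq.~\eqref{eq:ind} for a large constant $C_2$.

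Applied to the whole protocol, eq.~\eqref{eq:ind} gives $\prod_t(1+n_t\epsilon^2)\ge c_1^rW$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:rounds}
1+n\epsilon^2/r\ge c_1W^{1/r}.
\end{equation}

\emph{Step 2: bounds for any number of rounds.} Let $\kappa_i$ be the KL divergence between the conditional laws of the $i$th report under $P_\theta$ and $P'_\theta$, given the earlier rounds. By Pinsker's inequality and the chain rule, $\sum_i\E\kappa_i\ge1/2$, where the transcript is drawn under $P_\theta$. Lemma~\ref{lem:contract} for a fixed pair gives $\kappa_i\le C\epsilon^2\gamma^2$. Hence $n\epsilon^2\ge c/\gamma^2$.

Next let $\E_0$ refer to the experiment in which every record equals $z_0$, so that the transcript is independent of $\theta$. Lemmas~\ref{lem:contract} and~\ref{lem:radon} give $\E_0\kappa_i\le C\epsilon^2/W$, and so $\E_0\kappa_i^2\le C\epsilon^4/W$. Let $\ell$ be the likelihood ratio of the earlier rounds under $P_\theta$ relative to this experiment. By eq.~\eqref{eq:kernel}, each report multiplies $\ell$ by a factor in $[e^{-2\epsilon},e^{2\epsilon}]$ with conditional mean one. Thus $\E_0\ell^2\le e^{Cn\epsilon^2}$. Applying Cauchy--Schwarz to $\E\kappa_i=\E_0[\ell\kappa_i]$ yields $1/2\le Cn\epsilon^2e^{Cn\epsilon^2}W^{-1/2}$. For small $\gamma_0$ this implies $n\epsilon^2\ge c\log W$.

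\emph{Step 3: combining the bounds.} If $r=\bar r$ and $c_1W^{1/r}\ge2$, then eq.~\eqref{eq:rounds} gives $n\epsilon^2\ge c\bar rW^{1/\bar r}$. In all other cases $W^{1/\bar r}\le C$, so $\bar rW^{1/\bar r}\le C\log W$ and Step 2 gives the same bound.
\end{proof}

\section{Conclusion}

Without a trusted curator, the stages of ANM inference cannot be collapsed. Ordering $d$ variables from polynomially many reports takes $\Theta(d)$ rounds, and orienting two variables with the optimal number of reports takes $\Theta(\log(1/\sigma))$ rounds when the margin is constant.

These are worst-case statements. The hard instances of Theorem~\ref{thm:order} have noise whose low-order moments are almost Gaussian, and the theorem does not exclude few-round moment methods for other noise laws. We have not matched the constants in its exponent or optimized the power $21$. Theorem~\ref{thm:dir} assumes a known bound on the noise and a well-conditioned parametric class. Natural next questions are the round complexity of non-linear ANMs on many variables with Gaussian noise, and the corresponding trade-offs in the shuffle model.

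\begin{thebibliography}{99}\small
\bibitem{acharya} J. Acharya, C. Canonne, Z. Sun, H. Tyagi. The role of interactivity in structured estimation. \emph{COLT}, 2022.
\bibitem{binkyte} R. Binkyt\.e, C. Pinz\'on, S. Lesty\'an, K. Jung, H. Arcolezi, C. Palamidessi. Causal discovery under local privacy. \emph{CLeaR}, 2024.
\bibitem{butucea} C. Butucea, A. Rohde, L. Steinberger. Interactive versus non-interactive locally differentially private estimation: two elbows for the quadratic functional. \emph{Ann. Statist.}, 2023.
\bibitem{dagan} Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. \emph{STOC}, 2020.
\bibitem{dks} I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem{djw} J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. \emph{JASA}, 2018.
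\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{feige} U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. \emph{SIAM J. Comput.}, 1994.
\bibitem{feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, vol. II, Section XVI.3. Wiley, 1971.
\bibitem{gabetta} E. Gabetta, G. Toscani, B. Wennberg. Metrics for probability distributions and the trend to equilibrium for solutions of the Boltzmann equation. \emph{J. Stat. Phys.}, 1995.
\bibitem{gretton} A. Gretton, O. Bousquet, A. Smola, B. Sch\"olkopf. Measuring statistical dependence with Hilbert--Schmidt norms. \emph{ALT}, 2005.
\bibitem{guo} X. Guo, Y. Wang, G. Xiang, X. Tang, K. Yu, H. Yu, Q. Yang. A survey on federated causal discovery and inference. arXiv:2606.23741, 2026.
\bibitem{hoyer} P. Hoyer, D. Janzing, J. Mooij, J. Peters, B. Sch\"olkopf. Nonlinear causal discovery with additive noise models. \emph{NIPS 21}, 2009.
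\bibitem{joseph} M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. \emph{SODA}, 2020.
\bibitem{kalemaj} I. Kalemaj, S. Kasiviswanathan, A. Ramdas. Differentially private conditional independence testing. \emph{AISTATS}, 2024.
\bibitem{klnrs} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? \emph{SIAM J. Comput.}, 2011.
\bibitem{kusner} M. Kusner, Y. Sun, K. Sridharan, K. Weinberger. Private causal inference. \emph{AISTATS}, 2016.
\bibitem{mooij} J. Mooij, J. Peters, D. Janzing, J. Zscheischler, B. Sch\"olkopf. Distinguishing cause from effect using observational data: methods and benchmarks. \emph{JMLR}, 2016.
\bibitem{natterer} F. Natterer. \emph{The Mathematics of Computerized Tomography}. Wiley, 1986.
\bibitem{nemirovski} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 1994.
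\bibitem{peters} J. Peters, J. Mooij, D. Janzing, B. Sch\"olkopf. Causal discovery with continuous additive noise models. \emph{JMLR}, 2014.
\bibitem{rahimi} A. Rahimi, B. Recht. Random features for large-scale kernel machines. \emph{NIPS}, 2007.
\bibitem{lingam} S. Shimizu, P. Hoyer, A. Hyv\"arinen, A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. \emph{JMLR}, 2006.
\bibitem{direct} S. Shimizu et al. DirectLiNGAM: a direct method for learning a linear non-Gaussian structural equation model. \emph{JMLR}, 2011.
\bibitem{wang} L. Wang, Q. Pang, D. Song. Towards practical differentially private causal graph discovery. \emph{NeurIPS}, 2020.
\bibitem{warner} S. Warner. Randomized response: a survey technique for eliminating evasive answer bias. \emph{JASA}, 1965.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:ds}}\label{app:ds}

Let $A=aU+bV$ and $B=bU-aV$, so that $U=aA+bB$ and $V=bA-aB$. Let $\eta$ be the maximum of $|\varphi_{A,B}(u,v)-\varphi_A(u)\varphi_B(v)|$ on the disc of radius $t_0=8H$. Evaluating at $(at,bt)$ shows that, for $|t|\le t_0$, the two functions
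\[
\varphi_U(t)\qquad\text{and}\qquad\varphi_U(a^2t)\,\varphi_U(b^2t)\,\varphi_V(abt)\,\varphi_V(-abt)
\]
differ by at most $\eta$. Both are characteristic functions of variables with mean $0$, variance $1$ and third absolute moment at most $CH$. So they differ by at most $\min\{\eta,CH|t|^3\}\le CH\eta^{1/6}|t|^{5/2}$. Evaluating at $(bt,-at)$ gives the same statement with $U$ and $V$ exchanged. For $g(t)=e^{-t^2/2}$ the corresponding identity is exact.

Define the finite quantity
\[
D=\sup_{0<|t|\le t_0}|t|^{-5/2}\max\{|\varphi_U(t)-g(t)|,\ |\varphi_V(t)-g(t)|\}.
\]
Replacing the four factors by $g$ one at a time gives
\[
D\le CH\eta^{1/6}+(|a|^{5/2}+|b|^{5/2})^2D .
\]
The coefficient of $D$ on the right is at most $\max\{|a|,|b|\}\le1-1/(2H^2)$. Hence $D\le CH^3\eta^{1/6}$.

Esseen's smoothing inequality \cite{feller} bounds the Kolmogorov distance from $U$ to $\mathcal N(0,1)$ by
\[
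\frac1\pi\int_{-t_0}^{t_0}\frac{|\varphi_U(t)-g(t)|}{|t|}\,dt+\frac4{t_0}\le Dt_0^{5/2}+\frac1{2H}.
\]
This distance is at least $1/H$, so $\eta\ge H^{-C}$. The function $\varphi_{A,B}-\varphi_A\varphi_B$ is $4$-Lipschitz, so its modulus is at least $\eta/2$ on some disc of radius $\eta/8$. The density of $\nu\otimes\nu$ is at least $H^{-C}$ on that disc. \qed

\section{Proofs for the Two-Variable Protocol}\label{app:prot}

We may assume that some instance of $X\to Y$ exists. Then $\|f_1-f_2\|\le L\sup|f_1-f_2|$ on $\Fc$. Bounded Lipschitz functions have finite nets in the supremum norm. Hence every ball of radius $20Lh$ in $\Fc$ has an $h$-net of size at most $C$, in the norm $\|\cdot\|$.

Let $\chi$ be smooth, with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. For $h\ge\sigma$ put $b_h(f)=\E\chi((Y-f(X))/(2h))$. On an instance of $X\to Y$,
\begin{equation}\label{eq:band}
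e(f)\le h\ \Rightarrow\ b_h(f)=1,\qquad e(f)\ge10Lh\ \Rightarrow\ b_h(f)\le1-\tfrac1{2L}.
\end{equation}
To see the second implication, note that $|f(X)-f^*(X)|$ is at most $e(f)$ and has mean at least $e(f)/L$. So it is at least $e(f)/(2L)\ge5h$ with probability at least $1/(2L)$.

\begin{lem}\label{lem:zoom}
Let $f_0\in\Fc$ and $\sigma\le h\le\delta$. There is a one-round procedure $\mathrm{Zoom}(f_0,\delta,h)$ of size $C\delta/(h\epsilon^2)$ that always returns some $f\in\Fc$ with $\|f-f_0\|\le20L\delta$. On an instance of $X\to Y$ with $e(f_0)\le10L\delta$, it achieves $\E e(f)^2\le Ch^2$.
\end{lem}

\begin{proof}
Let $J=\lfloor\log_2(\delta/h)\rfloor$ and $h_j=2^{-j}\delta$. For $j=1,\dots,J$, a separate batch of $C(J-j+1)2^j/\epsilon^2$ people sends the report of Lemma~\ref{lem:sketch} with parameters $(f_0,h_j,20L2^j)$. All batches answer in the same round, and their total size is $C2^J/\epsilon^2$.

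The analyst then computes $f_1,\dots,f_J$ in turn and returns $f_J$. At step $j$ she takes an $h_j$-net of the ball of radius $10Lh_{j-1}$ around $f_{j-1}$. All its members lie within $20L\delta$ of $f_0$. She estimates $b_{h_j}$ on the net from batch $j$, using $\psi(x,z)=\chi(x)\chi(z/2)$ and the median of means, and lets $f_j$ be a maximizer. Batch $j$ is independent of $f_{j-1}$, so all these estimates are within $1/(5L)$ except with probability $8^{-(J-j+1)}$.

If they are, and $e(f_{j-1})\le10Lh_{j-1}$, then eq.~\eqref{eq:band} gives $e(f_j)\le10Lh_j$. If the first failure is at step $j$, then $e(f_J)\le30Lh_{j-1}$. Therefore
\[
\E e(f_J)^2\le Ch_J^2\Big(1+\sum_j(4/8)^{J-j+1}\Big)\le Ch^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:train}]
For each $i=0,\dots,\log_2K$, run two procedures on fresh people, all in the same round. The first is a \emph{check}, which estimates $b_{2^i\delta}(f)$ by randomized response from $C\log(K)/\epsilon^2$ reports. By eq.~\eqref{eq:band}, except with probability $K^{-5}$, it passes if $e(f)\le2^i\delta$ and fails if $e(f)\ge10L2^i\delta$. The second is $\mathrm{Zoom}(f,2^i\delta,h_i)$ with $h_i=\max\{\sigma,4^i\delta/K\}\le2^i\delta$, which has size at most $CK2^{-i}/\epsilon^2$. The total size is $CK/\epsilon^2$.

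If some check passes, take the least such $i$. The new state is then the output of the $i$th Zoom together with $h_i$. If none passes, the new state is $(f,K\delta)$.

Condition on the checks, which are independent of the Zooms, and suppose that all behave as stated. If $i$ is the least that passes, then Lemma~\ref{lem:zoom} gives $\E\Psi_{\mathrm{new}}\le Ch_i$. Moreover either $i=0$ or $e(f)>2^{i-1}\delta$, so $4^i\delta\le4\Psi$ and $h_i\le\sigma+4\Psi/K$. If none passes, then $e(f)>K\delta$ and $\Psi_{\mathrm{new}}\le2e(f)^2/(K\delta)\le2\Psi/K$.

Some check misbehaves with probability at most $K^{-4}$. In every case the new $\delta$ lies in $[\delta/K,K\delta]$ and $e(f)$ grows by at most $CK\delta$, so $\Psi_{\mathrm{new}}\le CK^3\Psi$. This event contributes at most $C\Psi/K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $f_1=\mathrm{Zoom}(f,\delta,\sigma)$. On an instance of $X\to Y$ with $e(f)\le\delta$, we have $e(f_1)\le C_3\sigma$ with probability $0.99$. In the same round, $m$ further people send the report of Lemma~\ref{lem:sketch} with parameters $(f,\sigma,K)$, where $K=20L\delta/\sigma$.

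Put $Z=(Y-f_1(X))/\sigma$ and $w=C_3+2$. For integers $j,l$ and a law $Q$, define
\[
\psi_{jl}(x,z)=\chi(x)\chi(z/w)e^{\mathrm i\pi(jx+lz/w)/2},\qquad\mu_{jl}(Q)=\E_Q\psi_{jl}(X,Z),\qquad|\mu|_*^2=\sum_{j,l}\frac{|\mu_{jl}|^2}{(1+j^2)^2(1+l^2)^3}.
\]
Let $P$ be the true law, in either direction. Given $f_1$, Lemma~\ref{lem:sketch} provides unbiased estimates $\hat\mu_{jl}$ with variance at most $CK(1+j^2)(1+l^2)^2/(m\epsilon^2)$. Thus $\E|\hat\mu-\mu(P)|_*^2\le CK/(m\epsilon^2)$. Let $\tau=c\gamma$ and $m=CK/(\tau\epsilon)^2$, so that $|\hat\mu-\mu(P)|_*\le\tau$ with probability $0.99$. Assume this event.

The test accepts if $|\hat\mu-\mu(Q)|_*\le\tau$ for some law $Q$ with $|X|\le1$ that satisfies condition 1 of Definition~\ref{def:inst} with a mechanism $f_2$ such that $\|f_2-f_1\|\le C_3\sigma$. On an instance of $X\to Y$ with $e(f_1)\le C_3\sigma$, the law $Q=P$ qualifies.

Conversely, suppose that the test accepts. Let $\Delta=(f_2-f_1)/\sigma$ and $R=Z-\Delta(X)=(Y-f_2(X))/\sigma$. For real $u,v$ consider
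\[
F(x,z)=\chi(x)\,\chi(z-\Delta(x))\,e^{\mathrm i(ux+v(z-\Delta(x)))}.
\]
It is supported in $(-2,2)\times(-w,w)$. Its derivatives of order at most $2$ in $x$ and at most $3$ in $z$ are bounded by $C(1+|u|+|v|)^5$. Its Fourier series on $[-2,2]\times[-2w,2w]$ therefore converges absolutely, and gives $F=\sum F_{jl}\psi_{jl}$ wherever $|x|\le1$. By Cauchy--Schwarz, Parseval and $|\mu(P)-\mu(Q)|_*\le2\tau$,
\[
|\E_PF(X,Z)-\E_QF(X,Z)|\le C\tau(1+|u|+|v|)^5 .
\]
Under $Q$ we have $\chi(R)=1$. Taking $u=v=0$ gives $P(|R|>2)\le\E_P[1-\chi(R)]\le C\tau$. Consequently the characteristic functions of $(X,R)$ under $P$ and $Q$ differ by at most $C\tau(1+|u|+|v|)^5$. The one under $Q$ factorizes, and $\nu$ has a finite tenth moment, so $s(X,R)\le C\tau$ under $P$. For small $c$ we get $s(X,R)+P(|R|>2)<\gamma$. Hence $P$ is not an instance of $Y\to X$.
\end{proof}

\section{Proofs for the Two-Variable Lower Bound}\label{app:low}

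\begin{proof}[Proof of Lemma~\ref{lem:inst}]
Constants here do not depend on $C_0$. Condition 1 of Definition~\ref{def:inst} is immediate.

Members of $\Fc$ have derivative in $[0.9,1.1]$ on $[-3,3]$. So their inverses are defined on $[-2,2]$, and they are Lipschitz functions of the coefficients in the $C^6$ norm. For inverses $g_1,g_2$ of $f_1,f_2$ we also have $|g_1(y)-g_2(y)|\ge c|(f_1-f_2)(g_1(y))|$. Under both laws, each coordinate $A$ has a density bounded below on $[-0.4,0.4]$. All norms on quadratics are equivalent, so
\begin{equation}\label{eq:c6}
\|g_1-g_2\|_{C^6}\le C\,\E|g_1(A)-g_2(A)|
\end{equation}
for any two members of $\Fc$, and for any two members of $\Gc$. This gives condition 2.

For condition 3, let $A$ be the effect, let $g$ be a fit in the wrong direction, and let $R$ be its residual divided by $\sigma$. Let $g^*$ be $f_\theta^{-1}$ for $P_\theta$ and $f_\theta$ for $P'_\theta$, and put $\Delta=(g-g^*)/\sigma$. Taylor expansion gives
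\[
A=q(U)+O(\sigma),\qquad R=h(U)\zeta-\Delta(A)+O(\sigma),
\]
where $(q,h)=(f_\theta,-1/f'_\theta)$ for $P_\theta$, and $(q,h)=(\mathrm{id},p')$ for $P'_\theta$. In both cases $q'\ge c$, and $(h^2)'$ has constant sign and modulus at least $c\lambda$. Hence $|\Cov(q(U),h(U)^2)|\ge c\lambda$.

Suppose that $s(A,R)+\Pr(|R|>2)<\gamma$. By eq.~\eqref{eq:c6}, $|\Delta(A)|\ge c\|\Delta\|_{C^6}$ with probability at least $c$. For small $\gamma_0$ this forces $\|\Delta\|_{C^6}\le C$. So $A$ and $R$ are bounded, and eq.~\eqref{eq:cov} applies to $\Delta$ and to polynomials after a smooth cutoff.

Since $\zeta$ is centered and independent of $U$, we have $\Cov(\Delta(A),R)=-\Var\Delta(A)+O(\sigma)$. Thus $\Var\Delta(A)\le C\gamma$. Expanding the square now gives
\[
\Cov\big(A,(R+\E\Delta(A))^2\big)=\tfrac13\Cov(q(U),h(U)^2)+O(\gamma).
\]
The left side is $O(\gamma)$ by eq.~\eqref{eq:cov}. So $\lambda\le C\gamma$, which is false for large $C_0$.
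\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:radon}]
Let $\tilde P_\theta$ be the law of $(U,f_\theta(U)+\sigma p'(U)\zeta)$. In the coordinates $x$ and $(y-f_\theta(x))/(\sigma p'(x))$, it is uniform on $[-1/2,1/2]\times[-1,1]$. In the same coordinates, $P'_\theta$ is the image of this uniform law under
\[
(u,z)\mapsto\Big(x,\ z+\frac{\lambda\sigma z^2}{b\,p'(x)}\Big),\qquad x=u-\sigma z/b .
\]
This map is within $C\sigma$ of the identity in the $C^1$ norm. So it is injective, has Jacobian $1+O(\sigma)$, and moves only $O(\sigma)$ mass out of the rectangle. Hence $\TV(P'_\theta,\tilde P_\theta)\le C\sigma$.

Comparing uniform conditional laws gives $\TV(\tilde P_\theta,P_\theta)\le C\gamma$ and $\TV(P_\theta,P_{\theta'})\le C|\theta-\theta'|/\sigma$. This proves the first claim, and both bounds on $\Lambda$ when $\delta\le\sigma$.

Now let $\delta>\sigma$. Since $\sigma^2\le\gamma^2\sigma/\delta$, we may replace $P'_\theta$ by $\tilde P_\theta$. For $\theta$ in the given square, $P_\theta$ and $\tilde P_\theta$ are supported in one band of area $C\delta$. We may thus assume that $\phi$ vanishes outside this band, so that $\|\phi\|_{L^2}^2\le C\delta$.

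Let $\hat\phi(x,\xi)$ be the Fourier transform of $\phi$ in its second argument. For a bounded multiplier $m$, let $G_m(a,b)$ be the function on $\mathbb R^2$ whose Fourier transform in $a$ is
\[
\int_{-1/2}^{1/2}\hat\phi(x,\xi)\,m(x,\xi)\,e^{\mathrm i\xi bp(x)}\,dx .
\]
Apply Plancherel in $a$. Then substitute $p(x)$ for $x$ and apply Plancherel in $b$. This gives
\begin{equation}\label{eq:radon}
\iint|G_m|^2\,da\,db\le C\iint|\hat\phi(x,\xi)|^2\,\frac{|m(x,\xi)|^2}{|\xi|}\,dx\,d\xi\le C\delta\,\sup_{x,\xi}\frac{|m(x,\xi)|^2}{|\xi|}.
\end{equation}

Extend the definitions of $P_\theta$ and $\tilde P_\theta$ to all $\theta\in\mathbb R^2$, and write $\sinc t=(\sin t)/t$. The function $\theta\mapsto\tilde P_\theta\phi-P_\theta\phi$ is $G_m$ with $m=\sinc(\sigma p'(x)\xi)-\sinc(\sigma\xi)$. Since $|t\sinc'(t)|\le\min\{2,|t|\}$ and $|p'-1|\le\lambda$, we have $|m|\le C\gamma\min\{1,\sigma|\xi|\}$. So $|m|^2\le C\gamma^2\sigma|\xi|$. Dividing eq.~\eqref{eq:radon} by the area $\delta^2$ of the square proves the first bound on $\Lambda$.

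For $t=(t_1,t_2)\in[-\eta,\eta]^2$, the function $\theta\mapsto P_{\theta+t}\phi-P_\theta\phi$ is $G_m$ with $m=(e^{\mathrm i\xi(t_1+t_2p(x))}-1)\sinc(\sigma\xi)$. Here $|m|^2\le C\eta|\xi|$. By Jensen's inequality and eq.~\eqref{eq:radon},
\[
\E(P_\theta\phi-P^\eta_\theta\phi)^2\le\frac1{\delta^2\eta^2}\int_{[-\eta,\eta]^2}\int_{\mathbb R^2}(P_{\theta+t}\phi-P_\theta\phi)^2\,d\theta\,dt\le\frac{C\eta}\delta.\qedhere
\]
\end{proof}

\end{document}
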